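# The Shattering Coefficient of Polyhedral Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free learning guarantees depend on the Shattering coefficient, the largest number of labelings that a family of classifiers induces on $n$ points. For one hyperplane in $\mathbb R^h$ it is known exactly, while for $p$ hyperplanes it is usually bounded by a $p$-th power. This paper shows that for unions or intersections of $p$ halfspaces, with $h\ge2$ and $n\ge Chp\log^2(2p)$, the coefficient is
$$\big(\Theta(n/hp)\big)^{hp}\,p^{(\lfloor h/2\rfloor-1)p},$$
with absolute constants. For every $h\ge 8$ it also shows that the VC dimension is $(1+o(1))(\lfloor h/2\rfloor-1)\,p\log_2p$ as $p\to\infty$. That quantity was known only up to a constant factor, and both its upper and its lower bound are improved.

**Index Terms:** Shattering coefficient, Growth function, VC dimension, Intersections of halfspaces.

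## 1 Introduction

In Statistical Learning Theory, minimizing the empirical risk $R_{\rm emp}(f)$ over a family $F$ is justified when that risk is uniformly close to the actual risk $R(f)$. For a sample of size $n\ge2/\epsilon^2$, Vapnik and Chervonenkis [2] proved that
$$P\Big(\sup_{f\in F}|R_{\rm emp}(f)-R(f)|>\epsilon\Big)\le4\,\mathcal N(F,2n)\exp(-n\epsilon^2/8),\tag{1}$$
where the Shattering coefficient $\mathcal N(F,n)$ is the largest number of labelings that $F$ induces on $n$ points.

Any polynomial bound on $\mathcal N$ makes the right side tend to zero. The number of examples required, however, depends on the size of that polynomial. For a single hyperplane in an $h$-dimensional real Hilbert space,
$$\mathcal N(F,n)=2\sum_{i=0}^h\binom{n-1}{i}.\tag{2}$$
This is Cover's function-counting theorem [3], and it is the main result of de Mello, Ponti and Ferreira [1]. To treat $p$ hyperplanes, those authors raise the binomials to the power $p$. Product expressions of this kind do not account for different sets of hyperplanes giving the same labeling.

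This paper determines the size of that effect when the hyperplanes bound a convex polyhedron. The result extends (2) to all $p$, with upper and lower bounds that agree up to an absolute constant per parameter. It also gives the leading constant of the VC dimension in every dimension from eight on.

Section 2 states and proves the result, Section 3 discusses its consequences, and Section 4 concludes. The Appendix proves a proposition used for the VC dimension.

## 2 Shattering coefficient

Let $F_{h,p}$ consist of the classifiers that label $x\in\mathbb R^h$ positive when $\max_{i\le p}f_i(x)>0$, where $f_1,\dots,f_p$ are affine. These are the unions of $p$ halfspaces, and exchanging the labels gives the intersections. Write $\mathcal N(n)=\mathcal N(F_{h,p},n)$. The VC dimension $V_{h,p}$ is the largest $n$ with $\mathcal N(n)=2^n$. Throughout, $\log=\log_2$, $[k]=\{1,\dots,k\}$, and
$$r=\lfloor h/2\rfloor,\qquad G(n)=\Big(\frac n{hp}\Big)^{hp}p^{(r-1)p}.$$

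**Theorem.** *Let $h\ge2$ and $p\ge1$.*

*(a) If $n\ge hp$, then $\mathcal N(n)\le30^{hp}\,G(n)$.*

*(b) If $n\ge2^{11}hp\log^2(128p)$, then $\mathcal N(n)\ge512^{-hp}\,G(n)$.*

*(c) As $p\to\infty$, uniformly in $h\ge8$,*
$$V_{h,p}=(1+o(1))\,(\lfloor h/2\rfloor-1)\,p\log p.$$

The expression in [1] and the product bound of Blumer et al. [4], computed with (2), both have size $(\Theta(n/h))^{hp}$. By (a) and (b), the true value for $F_{h,p}$ is smaller by the factor $p^{(\lceil h/2\rceil+1)p}$, up to $2^{O(hp)}$. Reordering the hyperplanes explains only a factor $p!$, and gives $V_{h,p}\le(1+o(1))(h-1)p\log p$.

The VC dimension is linear in $p$ for $h\le3$ [4], [5]. For $h\ge4$, Csikós, Mustafa and Kupavskii [6] proved that it has order $hp\log p$. When $p$ is a power of two, their construction gives the coefficient $\frac12\lfloor h/4\rfloor$ in front of $p\log p$, as does the recent one of Kalmanovich and Kontorovich [7, Lemma 3.3]. Part (c) closes the gap between these coefficients, roughly $h/8$ and $h$.

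The proof of (a) is a sample compression argument in the sense of Littlestone and Warmuth [8]. The lower bounds use rectangles defined by prefixes, and their conversion to halfspaces, which come from Pach and Tardos [10], [11] and from [12], [6]. The description of these rectangles by binary switches appears in [7, Lemma 3.1]. For (c) we build large switches that store asymptotically as many labels as counting permits.

### 2.1 Proof of (a)

We use this form of McMullen's Upper Bound Theorem [9, Section 5.5]: *an $h$-dimensional polytope with $k$ vertices has at most $2\binom{k}{\lfloor h/2\rfloor}$ facets.*

Fix a sample of $n$ points. By subtracting a small constant from the $f_i$, every realizable labeling can be realized with $\max_if_i\neq0$ on the sample. We may therefore perturb the sample into general position without losing any labeling.

Consider a labeling with positive set $S$ and negative set $Z$, and suppose first that $|Z|>h$. Choose $o$ in the interior of $\operatorname{conv}Z$. Then
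$$\mathcal K=\{f\text{ affine}: f(o)=-1,\ f\le0\text{ on }Z\}$$
is a compact polytope in an $h$-dimensional affine space. The tuples in $\mathcal K^p$ with $\max_if_i\ge0$ on $S$ form a compact set. This set is nonempty, because the functions realizing the labeling can be rescaled into $\mathcal K$. Take a tuple in it that maximizes $\sum_i\|\nabla f_i\|^2$.

Let $S_i=\{x\in S:f_j(x)<0\text{ for all }j\ne i\}$. The function $f_i$ maximizes a strictly convex function on the polytope $\{f\in\mathcal K:f\ge0\text{ on }S_i\}$, so it is a vertex. Hence $f_i$ vanishes at $h$ points of $Z\cup S_i$, and by general position at no other sample point. At these $h$ points, *every* $f_j$ is nonpositive.

Let $B$ be the set of all these zeros, so $|B|\le hp$. Each halfspace $\{f_i>0\}$ is the outer side of a facet of $\operatorname{conv}B$ or, if $|B|=h$, one of the two sides of its affine hull. Given $B$, there are thus at most $\varphi=2\binom{hp}{r}$ candidate halfspaces. A sample point outside $B$ is positive exactly when it lies in one of the chosen halfspaces.

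The labeling is therefore determined by $B$, the labels on $B$, and a set of at most $p$ candidates. When $|Z|\le h$, we record $B=Z$ with the empty set of candidates. Since $\varphi\ge p$,
$$\mathcal N(n)\le\sum_{k\le hp}2^k\binom nk\cdot\sum_{k\le p}\binom\varphi k\le\Big(\frac{2en}{hp}\Big)^{hp}\Big(\frac{e\varphi}p\Big)^p.$$
Finally, $\varphi\le2(eh/r)^rp^r\le2(2e)^{h/2}p^r$, so $e\varphi/p\le(2e)^hp^{r-1}$. As $4e^2<30$, (a) follows. ∎

### 2.2 From boxes to halfspaces

For nonnegative integer vectors $P,H$ of length $h$, we have $P\le H$ coordinatewise if and only if
$$\sum_{t=1}^h(h+1)^{P_t}(h+1)^{-H_t}<h+1.$$
Placing $P$ at the point $((h+1)^{P_t})_{t\le h}$ thus turns each *orthant* $\{P:P\le H\}$ into a halfspace. For lower bounds it suffices to label integer vectors by unions of $p$ orthants.

Consider $r$ words $w_0,\dots,w_{r-1}$ of fixed lengths, where each position has its own finite alphabet of at least two letters. A *probe* is a choice of all $r$ words. A *box* is the set of probes whose words begin with $r$ prescribed, possibly empty, prefixes. We regard a probe as a one-element box.

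Number the $W$ possible values of a word lexicographically, starting from $0$. Those with a given prefix form an interval $[\alpha,\beta]$, which we record as $(\alpha,W-1-\beta)$. Doing this for all $r$ words, and appending a zero if $h$ is odd, assigns a vector $P(B)$ to each box, and
$$B'\subseteq B\iff P(B)\le P(B').\tag3$$
So a probe gives an orthant that selects exactly the boxes containing it. If no box of a family contains another, then each single box is also selected by an orthant.

### 2.3 Proof of (b)

Let all words have $d$ bits, where $W=2^d$ satisfies $64p\le W<128p$. Put $s=\lceil\log d\rceil+2<d$, and write $u|_j$ for the first $j$ bits of $u$. To a pair of words $(u,v)$ associate the path with *nodes*
$$(u|_{d+s-j},\,v|_j),\qquad s\le j\le d.$$
Nodes $j$ and $j+1$ are joined by the *link* $(u|_{d+s-j},\,v|_{j+1})$, which determines both of them. The first node determines $u$ and the last determines $v$.

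Fix distinct words $u_1,\dots,u_p$. Choose distinct words $v_1,\dots,v_p$ in turn so that the paths of the pairs $(u_k,v_k)$ share no node. For each $j$, at most $2^{j-s}$ words share the first $d+s-j$ bits of $u_k$, and each of them forbids at most $2^{d-j}$ values of $v_k$. In total at most $dW2^{-s}+p\le W/2$ values are forbidden, so there are at least $p^p$ sequences.

Make such a choice for each of $w_1,\dots,w_{r-1}$. This gives at least $p^{(r-1)p}$ lists of probes $B_1,\dots,B_p$, where $B_k$ has $w_0=u_k$. Put $E=\lfloor n/(2hW)\rfloor$, choose arbitrary offsets $e_k\in\{0,\dots,E-1\}^h$, and use the orthants with corners $H_k=E\,P(B_k)+e_k$.

The sample has two kinds of vectors.

1. For each $1\le i<r$, regard every possible link as a box $B$ constraining $(w_0,w_i)$, and take $E\,P(B)$. This vector is positive exactly when one of the probes uses the link. Since the paths are disjoint, these labels determine $B_1,\dots,B_p$.

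2. For each coordinate $t$, let $w_i$ be the word it belongs to, taking $w_0$ for the appended coordinate. For each box $B$ that prescribes all of $w_i$ and nothing else, and each $1\le e<E$, take $E\,P(B)$ with $e$ added to coordinate $t$. This vector is at most $H_k$ exactly when $B_k\subseteq B$ and $e\le e_{k,t}$. The probes have distinct words $w_i$, so these labels determine all offsets.

The sample has at most $16rd^2W+hWE\le n$ vectors, because $n\ge16hd^2W$. It has at least $p^{(r-1)p}E^{hp}$ labelings, and $E\ge n/(512hp)$. ∎

### 2.4 Proof of (c)

For the upper bound, suppose $x=V_{h,p}/(hp)\ge1$. Part (a) gives $x\le\log(30x)+\frac12\log p$, so $x=O(\log p)$. A second use of (a) gives, for all $h\ge2$ and large $p$,
$$V_{h,p}\le(r-1)p\log p+O(hp\log\log p).\tag4$$
This suffices, since $h\le3(r-1)$ for $h\ge8$.

The lower bound rests on the following statement, proved in the Appendix. We write $\tilde\omega$ for the word $\omega$ reversed.

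**Proposition.** *For large $p$ there are integers $M,D,Q,K\ge2$, a number $m\ge1$, a probability distribution $\nu$ on $\Omega=[M]^D$, and a family $\mathcal B$ of boxes in $[Q]^K\times[Q]^K\times\Omega\times\Omega$ such that:*

1. *$m|\Omega|^2=o(p)$ and $|\mathcal B|=(1+o(1))\,m\log p$.*
2. *All boxes of $\mathcal B$ have the same total prefix length.*
3. *Fix any labeling of $\mathcal B$. Draw a Poisson number, with mean $m$, of independent pairs $(u,\omega)$ from the product of the uniform distribution on $[Q]^K$ and $\nu$. Using further randomness, one can attach a word $v$ to each pair so that no probe $(u,v,\omega,\tilde\omega)$ lies in a negative box, and the expected number of positive boxes containing no probe is $o(m)$, uniformly in the labeling.*

First fix $r\ge4$ and $0<\varepsilon<1$, and put $p'=(1-\varepsilon)p$. We use probes of the form
$$w_0=u,\qquad w_i=(\omega^{i-1},\ \tilde\omega^{i+1},\ e_i,\ v_i)\quad(1\le i<r).$$
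Here $u,v_i\in[Q]^K$, $e_i\in\{0,\dots,p\}$, and $\omega^1,\omega^2,\omega^3\in\Omega$, with superscripts read modulo $3$. Given $i$, let $i',i''\in\{1,2,3\}$ be congruent to $i+1$ and $i-1$ respectively. Then $w_{i'}$ begins with $\omega^i$, and $w_{i''}$ begins with $(\omega^{i+1},\tilde\omega^i)$. The indices $0,i,i',i''$ are distinct, and this is where $r\ge4$ is needed.

For $\zeta=(\zeta_-,\zeta_+)\in\Omega^2$ put $p_\zeta=p'\nu(\zeta_-)\nu(\zeta_+)$. Make one copy of $\mathcal B$ for each triple $(i,\zeta,e)$ with $1\le i<r$ and $1\le e\le\lfloor p_\zeta/m\rfloor$. In this copy, the box with prefixes $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)$ becomes the box that prescribes
$$\alpha_1\text{ in }w_0,\qquad(\zeta_-,\tilde\zeta_+,e,\alpha_2)\text{ in }w_i,\qquad\alpha_3\text{ in }w_{i'},\qquad(\zeta_+,\alpha_4)\text{ in }w_{i''}.$$
Only copies with index $i$ prescribe $e_i$, so two nested boxes must belong to the same copy. By property 2, no box contains another. By property 1, the number of boxes is at least
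$$(r-1)\big(p'/m-|\Omega|^2\big)|\mathcal B|=(1-\varepsilon-o(1))(r-1)\,p\log p.$$

Label these boxes arbitrarily. Draw a Poisson number of probes, with mean $p'$. In each, let $u$ be uniform and let $\omega^1,\omega^2,\omega^3$ have law $\nu$, all independently. If $(\omega^{i-1},\omega^{i+1})=\zeta$, give $e_i$ each of the values $1,\dots,\lfloor p_\zeta/m\rfloor$ with probability $m/p_\zeta$, and the value $0$ otherwise.

The boxes of copy $(i,\zeta,e)$ can contain only probes with $(\omega^{i-1},\omega^{i+1})=\zeta$ and $e_i=e$. The pairs $(u,\omega^i)$ of these probes are distributed exactly as in property 3, which we use to choose their words $v_i$. Different copies choose different words, so the choices do not conflict. If $e_i=0$, choose $v_i$ arbitrarily.

No probe lies in a negative box. Take one orthant for each probe and one for each positive box that was missed. The expected number of orthants is at most $p'+(r-1)(p'/m)\,o(m)$, which is at most $p$ for large $p$. Hence some outcome realizes the labeling with at most $p$ orthants, and the boxes are shattered. This proves (c) for fixed $h$.

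For uniformity in $h$, fix an integer $r_0\ge\max(4,1/\varepsilon)$. The finitely many values $4\le r<2r_0$ have been treated. Write any larger $r$ as a sum of integers $r_k\in[r_0,2r_0)$, and place the corresponding shattered sets of vectors in disjoint groups of coordinates. Concatenating the corners of the orthants, padded with zero corners if necessary, labels these sets independently with $p$ orthants. Since $\sum_k(r_k-1)\ge(1-\varepsilon)r$, the bound is uniform. ∎

## 3 Discussion

For $h\ge8$, the theorem determines the logarithm of the Shattering coefficient at every sample size. If $n<hp$ and $p$ is large, then $\mathcal N(n)=2^n$ by (c). Otherwise, as $p\to\infty$ and uniformly in $h\ge8$ and $n\ge hp$,
$$\log\mathcal N(n)=(1+o(1))\min\Big\{n,\ \ hp\log\frac n{hp}+(r-1)p\log p\Big\}.\tag5$$
Indeed, $hp=o(\log G(n))$, so (a) and $\mathcal N(n)\le2^n$ give the upper bound, and (b) gives the lower bound in its range. Below that range, $\log G(n)=(1+o(1))V_{h,p}$ by (c), while $\log\mathcal N(n)\ge\min\{n,V_{h,p}\}$.

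Part (a) also sharpens the learning guarantee. By (1), for $h\ge2$ and $2n\ge hp$, with probability at least $1-\delta$ the empirical and actual risks of every $f\in F_{h,p}$ differ by at most
$$\epsilon=\sqrt{\frac8n\Big(hp\ln\frac{60n}{hp}+(r-1)p\ln p+\ln\frac4\delta\Big)}.$$
For fixed $\epsilon$, $\delta$ and $h\ge4$, it follows that $(8+o(1))(r-1)p\ln p/\epsilon^2$ examples suffice as $p\to\infty$. The same calculation with the expression of [1] has $h$ in place of $r-1$, which is more than twice as large. For $h\ge8$, (5) shows that no better estimate of $\mathcal N$ in (1) can lower this leading term.

The results have two limits. For $4\le h\le7$, parts (a) and (b) and the bound (4) hold, but we do not prove that (4) is sharp. Also, (a) uses the convexity of one class, so it does not apply to arbitrary rules for combining $p$ hyperplanes.

## 4 Conclusions

We extended the count of labelings by one hyperplane to polyhedra bounded by $p$ hyperplanes. On large samples the Shattering coefficient is determined up to an absolute constant per parameter. For $h\ge8$, its logarithm is determined asymptotically at all sample sizes, and the VC dimension has leading coefficient $\lfloor h/2\rfloor-1$.

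## Appendix: Proof of the Proposition

A probe will choose $v$ one letter at a time, by passing through $K$ switches of size $Q\times Q$. Each entry of a switch offers it a set of boxes, which depends on $\omega$. Section A.1 treats one switch as if these sets were random. Section A.2 shows that a fixed family imitates this randomness for every labeling. Section A.3 covers the positive boxes in many short rounds, in the manner of Rödl [18].

Put $L=\ln p$ and
$$q=\lfloor L^{1/8}\rfloor,\qquad\eta=(\ln q)^{-1/2},\qquad b=(1-\eta)\ln q,\qquad Q=(\lceil1/\eta\rceil+1)q,$$
$$s_0=\lceil\ln^2q\rceil,\quad T=\lceil\ln^4q\rceil,\quad\sigma=\eta/T,\quad t_0=\lceil2\sigma^{-1}\ln L\rceil,\quad t_1=\lceil t_0/\eta\rceil.$$
Each of $Q/q,\ s_0,\ T,\ 1/\sigma,\ t_0,\ t_1$ is at most a fixed power of $\ln q$. A quantity is *negligible* if it is $O(q^{-C})$ for every fixed $C$. All estimates are for large $p$ and are uniform in the labels.

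A *cell* is a pair $(g,a)\in[Q]^2$ with $\lceil g/q\rceil=\lceil a/q\rceil$. The cells form diagonal blocks, with $q$ cells in each row and column. Put $D=QqT$, call the elements of $[D]$ *directions*, and give each cell its own $T$ directions. We write $j\in c$ when direction $j$ belongs to cell $c$. Finally, put
$$M=2^{40D},\qquad N=M^{D-1},\qquad\rho=M^{-1/8}=2^{-5D}.$$
Since $D\le q^3$, we have $|\Omega|=M^D=p^{o(1)}$.

### A.1 One switch with random offers

Fix labels $\ell\in\{+,-\}^D$ and a round $\tau\in[t_0+t_1]$. Consider the following random data, independent between cells.

- Cell $c$ has a start time $\beta_c$, uniform in $[t_1]$. It is *active* in the rounds $\beta_c,\dots,\beta_c+t_0-1$.
- Given $\beta$, the bits $\xi_j$ are independent. For $j\in c$ we have $P(\xi_j=1)=f_j:=e^{-\sigma i}$, where $i$ is the number of rounds before $\tau$ in which $c$ was active.
- Independently of $\beta$ and $\xi$, each cell draws $\theta$ uniformly from $[0,1]$, and puts each of its directions into a set $J$ independently with probability $\theta$. Let $\pi$ be the law of $J\subseteq[D]$.

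Define
$$A=s_0+\frac T{s_0}+\frac{T\ln2}{b-\ln T}=(1+o(1))\frac T{\log q},\qquad\kappa=\frac{(1-4\eta)\,\sigma t_1}{qA}.$$

**Lemma 1.** *There is a doubly stochastic $Q\times Q$ matrix $X=X(\tau,\beta,\ell,\xi,J)$ with these properties.*

*(i) If $c$ is a cell with $X_c>0$, then $\ell_j=+$ for all $j\in J\cap c$.*

*(ii) For $j\in c$, put*
$$\Delta_j(\tau,\beta,\ell)=\kappa-\mathbb E\big[X_c\mathbf 1_{j\in J}\mid\beta,\ \xi_j=1\big]$$
*if $\ell_j=+$ and $c$ is active in round $\tau$, and put $\Delta_j=0$ otherwise. Then $\Delta_j\ge0$, and $\mathbb E_\beta\Delta_j$ is negligible.*

*Proof.* For a cell $c$, let $U=\{j\in c:\ell_j=+,\ \xi_j=1\}$ and $Z=\{j\in c:\ell_j=-\}$, with sizes $y$ and $z$. If $1\le y\le s_0$, set $s(y,z)=1$. If $y>s_0$, set
$$\gamma=\ln\Big(1+\frac z{y-s_0}\Big)\le\ln T,\qquad s(y,z)=\min\{s_0,\lfloor b/\gamma\rfloor\},$$
with $s=s_0$ when $\gamma=0$. In both cases $1\le s\le y$.

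In the second case, $1/s\le1/s_0+\gamma/(b-\ln T)$. For fixed $z$, the sum of $\gamma$ over $s_0<y\le T-z$ is either empty or equal to $\ln\binom{T-s_0}z\le T\ln2$. Hence
$$\sum_{y=1}^{T-z}\frac1{s(y,z)}\le A.\tag6$$

Say that $c$ *succeeds* if $J\cap Z=\emptyset$ and $|J\cap U|=s$. Given $\beta$ and $\xi$, this has probability
$$P_c=\binom ys\int_0^1\theta^s(1-\theta)^{y+z-s}\,d\theta=\frac1{y+z+1}\prod_{i=0}^{s-1}\frac{y-i}{y+z-i}\ge\frac{e^{-b}}{T+1}.$$
The last step holds because the product is at least $1/T$ when $y\le s_0$, and at least $e^{-s\gamma}$ otherwise.

Put $X^0_c=\kappa y/(sP_c)$ if $c$ is active, $y\ge1$ and $c$ succeeds. Put $X_c^0=0$ otherwise. By symmetry among the elements of $U$,
$$\mathbb E\big[X_c^0\mathbf 1_{j\in J}\mid\beta,\xi\big]=\kappa\qquad\text{if $c$ is active and }j\in U.\tag7$$

To bound $\mathbb EX_c^0$, consider $T-z$ particles, each of which survives each step with probability $e^{-\sigma}$. The number $y_i$ left after $i$ steps has the law of $y$ after $i$ active rounds. The expected number of indices $i$ with $y_i$ equal to a given value $y\ge1$ is at most $1/(1-e^{-\sigma y})\le(1+\eta)/(\sigma y)$. Averaging over $\beta_c$ and using (6), we get
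$$\mathbb EX^0_c\le\frac\kappa{t_1}\sum_{y=1}^{T-z}\frac{1+\eta}{\sigma y}\cdot\frac y{s(y,z)}\le\frac{1-3\eta}q.$$

The variables $X_c^0$ are independent, and they are at most
$$x_*=\kappa T(T+1)e^b=\exp\big(-(1-o(1))\sqrt{\ln q}\big)\le\eta.$$
By Bernstein's inequality, the probability that some row or column sum of $X^0$ exceeds $1-2\eta$ is at most $2Q\exp(-\eta^2/(3x_*))$, which is negligible.

On the cells, define $X=X^0$ if all row and column sums of $X^0$ are at most $1-\eta$, and $X=0$ otherwise. Then (i) holds, and (7) gives $\Delta_j\ge0$. Consider the event that all row and column sums, with $c$ omitted, are at most $1-2\eta$. It is independent of the data of $c$, fails with negligible probability, and implies $X_c=X_c^0$. Together with (7), this proves (ii).

It remains to fill the entries outside the diagonal blocks. Every row and column falls short of sum $1$ by an amount in $[\eta,1]$, and the total row and column deficits agree. A set of rows meeting two blocks can use every column. A set of rows inside one block has deficit at most $q$, while the columns of the other blocks have deficit at least $\eta(Q-q)\ge q$. The max-flow min-cut theorem therefore supplies the missing entries. ∎

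### A.2 Imitating random offers

Call the $N$ elements of $[M]^{D-1}$ *slots*. The slot of $\omega\in\Omega$ in direction $j$ is $\omega_{-j}$, obtained by deleting coordinate $j$.

A *test* is a product of $D-1$ functions from slots to $\{-1,1\}$, where the $i$-th function ignores the $i$-th coordinate. Tests are the signed form of the cylinder intersections of [17]. There are at most $2^{DN/M}$ tests, and they are closed under negation. For a real function $F$ on slots, put
$$\|F\|=\max_{\phi\text{ a test}}\mathbb E_x\,F(x)\phi(x),$$
where $x$ is a uniform slot. By multilinearity, the maximum is unchanged if the factors of $\phi$ may take values in $[-1,1]$. Write $\phi_+=\max(\phi,0)$.

We use the following fact.

**(H)** *If the values $F(x)\in[-1,1]$ are independent with mean zero, then, except with negligible probability, $|\mathbb E_xF\phi_+|\le\rho$ for every average $\phi$ of $\rho^{-2}$ tests, repetitions allowed. In that case $\|F\|\le2\rho$.*

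Indeed, there are at most $2^{DN\rho^6}$ such averages, and by Hoeffding's inequality each fails with probability at most $2e^{-\rho^2N/2}$. The last claim follows from $\phi=\phi_+-(-\phi)_+$.

The next lemma is a dense model statement of the type introduced in [13] and developed for random sets in [14]. Its proof follows the minimax method of [15], [16]. Random subfamilies of rectangles were used against arbitrary colorings in [10].

**Lemma 2.** *There is a function $\chi$ from slots to $\{0,1\}$ such that $\psi=2\chi-1$ satisfies $\|\psi\|\le2\rho$, and every labeling of $\{\chi=1\}$ extends to a labeling $\ell$ of all slots with*
$$\|\psi\,\mathbf 1_{\ell=l}\|\le6\rho\qquad\text{for }l\in\{+,-\}.$$

*Proof.* Choose $\chi$ at random, and fix an outcome for which $\psi$ satisfies the conclusion of (H). Let $\phi$ be a convex combination of tests. Sampling $\rho^{-2}$ tests from this combination shows, by a variance bound, that some average $\phi'$ has $\mathbb E_x|\phi-\phi'|\le\rho$. Hence $|\mathbb E_x\psi\phi_+|\le2\rho$.

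Let $S\subseteq\{\chi=1\}$ be the positive set. For every such $\phi$,
$$\mathbb E_x\mathbf 1_S\phi\le\mathbb E_x\chi\phi_+\le\mathbb E_x(1-\chi)\phi_++2\rho=\max_{0\le g\le1-\chi}\mathbb E_x\,g\phi+2\rho.$$
By the minimax theorem, a single function $0\le g\le1-\chi$ has $\|\mathbf 1_S-g\|\le2\rho$. Rounding $g$ independently at each slot and using (H) gives $S'\subseteq\{\chi=0\}$ with $\|\mathbf 1_S-\mathbf 1_{S'}\|\le4\rho$.

Label $S\cup S'$ positive and the other slots negative. Then $\psi\mathbf 1_{\ell=+}=\mathbf 1_S-\mathbf 1_{S'}$ and $\psi\mathbf 1_{\ell=-}=\psi-\psi\mathbf 1_{\ell=+}$, which gives both bounds. ∎

Fix this $\chi$. Suppose that in each direction $j$ every slot $x$ has a label $\ell_j(x)$ and a bit $\xi_j(x)$. Call $w_j(x)=(\chi(x),\xi_j(x))$ its *mark*. Let $\Gamma_j$ be the law of two independent bits with means $\frac12$ and $f_j$. Direction $j$ is *balanced* if
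$$\big\|\mathbf 1_{\ell_j=l}\,\big(\mathbf 1_{w_j=w}-\Gamma_j(w)\big)\big\|\le5\rho\qquad\text{for all }l\text{ and }w.$$
For $\omega\in\Omega$, let $\ell(\omega)$, $\xi(\omega)$ and $w(\omega)$ be the vectors whose $j$-th entries are read at the slot $\omega_{-j}$. Put $J(\omega)=\{j:\chi(\omega_{-j})=1\}$.

**Lemma 3.** *Suppose all directions are balanced. Let $|\Phi|\le2^D$ and $|\phi|\le1$, and let $\omega$ be uniform in $\Omega$. Then*
$$\mathbb E\big[\phi(\omega_{-j})\,\Phi(\ell(\omega),w(\omega))\big]$$
*changes by a negligible amount when the marks in the directions $i\ne j$ are replaced by independent samples from the laws $\Gamma_i$. If $\phi=1$, the mark in direction $j$ may be replaced as well.*

*Proof.* Replace one mark at a time. When treating direction $i$, average $\Phi$ over the marks already replaced, and expand over the at most $8^D$ values of the labels and the remaining marks. Each term of the change is a coefficient of size at most $2^D$ times an expression
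$$\mathbb E_\omega\Big[\big(\mathbf 1_{\ell_i=l}(\mathbf 1_{w_i=w}-\Gamma_i(w))\big)(\omega_{-i})\prod_{k\ne i}\phi_k(\omega_{-k})\Big],\qquad|\phi_k|\le1.$$
Once $\omega_i$ is fixed, $\phi_k$ is a function of $\omega_{-i}$ that ignores coordinate $k$. The expression is therefore at most $5\rho$ in absolute value. The total change is at most $5\rho D16^D=5D2^{-D}$. ∎

Define the measure $\mu(\omega)=2^D\pi(J(\omega))/M^D$. Lemma 3, applied with constant labels, $\xi_j\equiv1$ and $f_j=1$, gives $\mu(\Omega)=1+o(1)$. Put $\nu=\mu/\mu(\Omega)$. This distribution does not depend on any labeling.

### A.3 The boxes and their covering

**The boxes.** Write $u=(g_K,\dots,g_1)$ and $v=(a_1,\dots,a_K)$. A *switch* at stage $k\in[K]$ is a choice of $(g_K,\dots,g_{k+1})$ and $(a_1,\dots,a_{k-1})$.

Take a switch, a cell $c=(g,a)$, a direction $j\in c$, and a slot $x$ with $\chi(x)=1$, whose coordinates we index by $[D]\setminus\{j\}$. For each such choice, put in $\mathcal B$ the box with prefixes
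$$(g_K,\dots,g_{k+1},g),\quad(a_1,\dots,a_{k-1},a),\quad(x_1,\dots,x_{j-1}),\quad(x_D,\dots,x_{j+1}).$$
These boxes are distinct and have total prefix length $K+D$, which is property 2. A probe $(u,v,\omega,\tilde\omega)$ lies in the box exactly when it passes through that switch with $(g_k,a_k)=c$ and has $\omega_{-j}=x$.

Put $\Lambda=\sigma N/(2\kappa)$ and $m=(t_0+t_1)\Lambda Q^K\mu(\Omega)$. Since $|\mathbb E_x\psi|\le2\rho$,
$$|\mathcal B|=\big(\tfrac12+o(1)\big)KQ^KqTN,\qquad m=\big(\tfrac12+o(1)\big)Q^KqAN.$$
Thus $|\mathcal B|/m=(1+o(1))K\log q$. Choose $K$ as large as possible subject to $m|\Omega|^2\le p/L$. The quantities $m/Q^K$, $Q$ and $|\Omega|$ are all $p^{o(1)}$, and $\log Q\sim\log q$. Hence $K\log q\sim\log p$, which gives property 1.

**Choosing the words $v$.** Fix a labeling of $\mathcal B$. In every switch and direction, extend it to all slots by Lemma 2. Then draw start times $\beta$, shared by all switches. Initially every slot of every switch and direction is *alive*, meaning $\xi_j(x)=1$.

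Assign each of the given pairs $(u,\omega)$ to a uniformly random round in $[t_0+t_1]$. The numbers of pairs with given round, $u$ and $\omega$ are then independent Poisson variables with means $\Lambda\mu(\omega)$.

At the start of round $\tau$, each switch uses its own labels and current bits to form the matrices
$$X(\omega)=X\big(\tau,\beta,\ell(\omega),\xi(\omega),J(\omega)\big)$$
of Lemma 1. Each pair of the round, independently of the others, chooses $a_1,\dots,a_K$ in order. It draws $a_k$ from row $g_k$ of the matrix $X(\omega)$ of the switch it has reached. By Lemma 1(i), it never enters a negative box.

Condition on $\beta$ and on the earlier rounds. The matrices are doubly stochastic, so by induction on $k$ the mean number of probes with given $\omega$, $(g_K,\dots,g_k)$ and $(a_1,\dots,a_{k-1})$ is $\Lambda\mu(\omega)$. Fix a switch and a direction $j\in c$. The number of probes of this round that hit the box of slot $x$ is then Poisson with mean
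$$\lambda_x=\Lambda\sum_{\omega:\,\omega_{-j}=x}\mu(\omega)X_c(\omega)=\frac\sigma{2\kappa}\,\mathbb E\big[2^D\pi(J(\omega))X_c(\omega)\mid\omega_{-j}=x\big],\tag8$$
where $\omega$ is uniform in the last expression. These numbers are independent for different $x$, because they involve different values of $\omega$.

**Updating the bits.** If $c$ is inactive, the bits of its directions do not change. If $c$ is active, treat each alive slot $x$ of direction $j\in c$ as follows.

- If $\chi(x)=1$ and $\ell_j(x)=+$, retain each hit with probability $\min(1,\sigma/\lambda_x)$, and add an independent Poisson number of *false hits* with mean $(\sigma-\lambda_x)_+$. The slot dies if it has a retained hit or a false hit.
- Otherwise, the slot dies independently with probability $1-e^{-\sigma}$.

In the first case the retained and false hits together are Poisson with mean $\sigma$. So, whatever the past, the alive slots of one direction of one switch die independently with probability $1-e^{-\sigma}$. Given $\beta$, the bits $\xi_j(x)$ of that direction at the start of round $\tau$ are therefore independent with mean $f_j$. No independence between directions is needed.

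For a mark $w=(e,e')$, let $\alpha=P(\xi_j(x)=e'\mid\beta)$. The function in the definition of balance equals
$$\mathbf 1_{\ell_j=l,\ \chi=e}\,\big(\mathbf 1_{\xi_j=e'}-\alpha\big)\ \pm\ \tfrac12\alpha\,\psi\,\mathbf 1_{\ell_j=l}.$$
By (H) and Lemma 2, its norm is at most $2\rho+3\rho$, except with negligible probability. Hence, in a given round, all directions of a given switch are balanced except with negligible probability.

**Counting the missed boxes.** Fix a round, a switch and a direction $j\in c$. If $c$ is active, let $Y$ be the set of alive slots with $\chi(x)=1$, $\ell_j(x)=+$ and $\lambda_x<\sigma$. Otherwise let $Y=\emptyset$. The conditional mean number of false hits is $\sum_{x\in Y}(\sigma-\lambda_x)$.

Suppose all directions of the switch are balanced. Apply Lemma 3 with $\phi=\mathbf 1_Y$ and $\Phi=2^D\pi(J)X_c$. When $\omega_{-j}\in Y$ and the other marks have been replaced, we have $\xi_j=1$, and $J$ is uniform among the $2^{D-1}$ sets containing $j$. The mean of $\Phi$ over the replaced marks is then
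$$2\,\mathbb E\big[X_c\mathbf 1_{j\in J}\mid\beta,\ \xi_j=1\big]=2\big(\kappa-\Delta_j(\tau,\beta,\ell(\omega))\big),$$
where the expectation on the left is that of Section A.1. Since $1/\kappa\le q^2$, (8) gives
$$\frac1N\sum_{x\in Y}(\sigma-\lambda_x)\le\frac\sigma\kappa\,\mathbb E_\omega\Delta_j(\tau,\beta,\ell(\omega))+\text{a negligible term}.$$
The extended labels do not depend on $\beta$, so the right side has negligible expectation by Lemma 1(ii). When balance fails, the left side is at most $1$. Thus its expectation is negligible.

Summing over rounds, switches and directions, the expected number of false hits is a negligible fraction of $|\mathcal B|$. A positive box that contains no probe has either received a false hit or remained alive to the end. The latter has probability $e^{-\sigma t_0}\le L^{-2}$. The expected number of missed boxes is therefore $O(|\mathcal B|/L^2)=O(m/L)=o(m)$, which is property 3. ∎
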